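# Recovering the reproduction number from one epidemic wave under unknown selection bias and measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test positivity is a distorted measure of prevalence, because infected people are more likely to be tested and tests make errors. We ask what a single SEIR epidemic reveals when positivity is an arbitrary unknown increasing function of prevalence. If the observation window contains no turning point, every positive value of the effective reproduction number fits the data. If it contains one, the whole course of the reproduction number is identified, for all rates and all initial conditions. So is prevalence, up to a constant factor. The proof continues the two sides of the wave into complex time, where they end at logarithmic singularities that determine the parameters. We then give a $\sqrt n$-consistent, asymptotically normal estimator that needs no smoothness of the distortion. Finally, we show that $n$ tests made within time $\delta$ after the peak cannot give a worst-case error of smaller order than $\min\{1,n^{-1/2}\delta^{-9}\}$.

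## 1. Introduction

Routine surveillance relies on tests that people choose to take. Dempsey (2020) showed that self-selection and test error can leave millions of such tests with the accuracy of a small random sample. He traced the resulting bias in reproduction numbers along a susceptible–exposed–infected–removed (SEIR) epidemic. He also cautioned that building selection into the SEIR model will often fail to identify it, unless the selection mechanism is strongly restricted.

Our first aim is to find out exactly when identification fails. In Dempsey's SEIR calculations, the distortion is the same whenever prevalence is the same. We keep this feature and drop the form of the distortion. What remains of the positivity curve is a record of which times on the way up and on the way down have equal prevalence. We prove that this record identifies as much as a curve that is merely undercounted by a constant factor (Theorem 3.2).

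Our second aim is to estimate from the record. The parametric rate is attainable once the wave has passed (Theorem 4.1), but information accumulates very slowly just after the peak (Theorem 4.2).

**Remark 1 (Scope).** Rates must be constant within the observation window. The state at its start is arbitrary, so earlier interventions and changes in testing policy are allowed. The results are theoretical, and no data are analysed.

### 1.1 Related work

Identifiability of compartmental models is usually studied with a known or proportional observation map (Dankwa et al., 2022). For SEIR prevalence observed up to a constant, Campillo-Funollet and Van Yperen (2026) show that the reproduction number and the unordered pair of transition rates are identified. Theorem 3.2 reaches the same conclusion for an arbitrary increasing map.

The closest work is by Loman, Browning and Baker (2026), who show that an SIR model with an unknown differentiable observation map is identifiable up to scale. Their definition requires two models to have the same outputs over *all* admissible initial conditions. An epidemic supplies only one trajectory, and Theorem 3.2(b) shows that this difference matters. We use one trajectory, include the latent stage, and allow discontinuous maps.

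Lindenbaum et al. (2020) propose a kernel method for one trajectory seen through an unknown map, and assume identifiability. Unknown monotone links are classical in regression (Han, 1987; Sherman, 1993), where identification comes from variation in several covariates. Here the only covariate is time. Melikechi et al. (2021) study the limits of SIR inference before the peak.

Our proof uses logarithmic expansions at movable singularities, known as psi-series (Hille, 1976; Fournier et al., 1988). It controls those singularities with an auxiliary function, a method going back to Painlevé; see Filipuk and Halburd (2009). We know of no earlier use of these tools for this identification problem.

## 2. Epidemic dynamics and testing

### 2.1 The epidemic

Fix a window $W=[0,T]$. An *epidemic* is a solution on $W$ of

$$S'=-\beta SI,\qquad E'=\beta SI-\sigma E,\qquad I'=\sigma E-\gamma I, \tag{2.1}$$

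with $\beta,\sigma,\gamma>0$, $S,I>0$, $E\ge0$ and $S+E+I\le1$. Prevalence is $I$, and the effective reproduction number is $R=\beta S/\gamma$. Put

$$u=\beta I,\qquad x=-\log R,\qquad A=\sigma+\gamma,\qquad B=\sigma\gamma .$$

Then $x'=u$ and $u''+Au'+Bu=BRu$. One integration gives

$$x''+Ax'+B(x+e^{-x}-C)=0 \tag{2.2}$$

for a real constant $C$. We index solutions by $\theta=(A,B,C,x(0),u(0))\in\mathbb R^5$.

### 2.2 Test positivity

Suppose that infected people are $M>0$ times as likely to be tested as others. Let $FP$ and $FN$ be the false positive and false negative rates, with $FP+FN<1$. A test is then positive with probability

$$g(I)=FP+(1-FP-FN)\,\frac{MI}{1+(M-1)I}. \tag{2.3}$$

This is the setting of Dempsey (2020, Section 3). For $M\neq1$, correcting for test error leaves a bias that does not shrink with the number of tests, as in Meng (2018).

We allow any strictly increasing $g:[0,1]\to[0,1]$, and call it a *link*. In particular, test-seeking and test accuracy may respond to prevalence. The *positivity curve* is $y(t)=g(I(t))$. A *turning point* is a strict local extremum of $y$ in the interior of $W$.

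## 3. Analysis of a single positivity curve

### 3.1 A formula without latency

The SIR model, $S'=-\beta SI$ and $I'=(\beta S-\gamma)I$, shows where the information lies. At two times with equal positivity, the unknown factor $g'(I)$ cancels from the ratio of slopes.

**Proposition 3.1.** *In the SIR model, suppose $y(t_1)=y(t_2)$ with $t_1<t_2$, and $g$ has a positive derivative at this prevalence. Let $\kappa=-y'(t_1)/y'(t_2)$. Then*

$$R(t_1)=\frac{z}{1-e^{-z}},\qquad R(t_2)=\frac{z}{e^z-1},$$

*where $z$ is the unique positive root of $(ze^z-e^z+1)/(e^z-1-z)=\kappa$.*

For example, suppose positivity crosses a level twice as steeply going up as going down. Then $R$ was about $2.43$ at the first crossing and $0.28$ at the second, whatever the rates and the link.

### 3.2 Identification in the SEIR model

With a latent stage, equal prevalence no longer ties the two values of $R$ together by a fixed relation. Identification nevertheless holds, with no exceptional parameters.

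**Theorem 3.2.** *Let $y$ be the positivity curve of an epidemic and a link.*

*(a) Suppose $y$ has a turning point. Any other epidemic and link with the same positivity curve satisfy*

$$\tilde R=R,\qquad \{\tilde\sigma,\tilde\gamma\}=\{\sigma,\gamma\},\qquad \tilde\beta\tilde I=\beta I\quad\text{on }W.$$

*Conversely, every epidemic with $\tilde\beta\tilde I=\beta I$ produces $y$ under some link.*

*(b) Suppose $y$ has no turning point. For every $t_0\in W$ and $r>0$, some epidemic and link produce $y$ and have $\tilde R(t_0)=r$.*

Appendix B gives the proof. The idea is to regard the rising and falling times as analytic functions of the level $v=u$, and to raise $v$ past the peak to infinity. Both times become complex and converge to singularities of (2.2). Near these, the correspondence between the two times has an expansion whose first three corrections determine $\theta$.

### 3.3 Prevalence

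Only the scale of $I$ remains, and either of two further inputs fixes it.

**Corollary 3.3.** *Suppose $y$ has a turning point. Then $I$ is identified on all of $W$ in each of the following cases:*

*(i) prevalence is known at one time in $W$;*

*(ii) the link has the form (2.3) and $FN$ is known.*

*In case (ii), $M$ and $FP$ are identified as well.*

Thus, in Dempsey's SEIR setting, known test sensitivity and a window containing the peak identify prevalence without a random sample.

## 4. Estimation from self-selected tests

### 4.1 A level-matching estimator

Let $\Theta\subset\mathbb R^5$ be compact, with $A,B>0$ on $\Theta$ and the true value $\theta_0$ in its interior. For each $\theta\in\Theta$, assume that $u_\theta>0$ on $W$ and that $u_\theta'$ has exactly one zero in $W$. Assume that this zero is a maximum, at distance more than a fixed $\omega_0>0$ from both ends of $W$.

For each width $\omega\in(0,\omega_0)$ there is then a unique pair $t^-_\theta(\omega)$ and $t^+_\theta(\omega)=t^-_\theta(\omega)+\omega$ at which $u_\theta$ takes equal values. Choose a smooth, nonzero $\chi\ge0$ with compact support in $(0,\omega_0)$. For $\lambda\in[0,1]$, define

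$$\Psi(\theta,\lambda)=\int\chi(\omega)e^{\lambda\omega}\{y(t^-_\theta(\omega))-y(t^+_\theta(\omega))\}\,d\omega=\int_W\mathcal K(\theta,\lambda,t)\,y(t)\,dt .$$

The change of variables defines a smooth kernel $\mathcal K$ that does not involve $g$. For every link, $\Psi(\theta_0,\cdot)=0$.

Let tests be made at the $j/n$ quantiles $\tau_j$ of a continuous positive density $q$ on $W$, with $\tau_0=0$. Their results $Y_j$ are independent Bernoulli variables with means $y(\tau_j)$. Set

$$\Psi_n(\theta,\lambda)=\sum_{j=1}^nY_j\int_{\tau_{j-1}}^{\tau_j}\mathcal K(\theta,\lambda,t)\,dt,\qquad \hat\theta\in\arg\min_{\theta\in\Theta}\int_0^1\Psi_n(\theta,\lambda)^2\,d\lambda .$$

The link is never estimated.

### 4.2 Asymptotics

**Theorem 4.1.** *Let $G(\lambda)=\nabla_\theta\Psi(\theta_0,\lambda)$ and $k(t)=\int_0^1G(\lambda)\mathcal K(\theta_0,\lambda,t)\,d\lambda$. For every link, the matrix $\Gamma=\int_0^1GG^\top d\lambda$ is nonsingular, and*

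$$\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,\Gamma^{-1}\Omega\Gamma^{-1}),\qquad \Omega=\int_W kk^\top\,\frac{y(1-y)}{q}\,dt .$$

By the delta method, $R_{\hat\theta}(t)$ is asymptotically normal at the same rate. Its mean error does not level off in the limiting distribution as a plug-in bias would. The asymptotic variance can be very large, however, as the next result shows.

### 4.3 The wait after the peak

**Theorem 4.2.** *Fix an epidemic with $\sigma\ne\gamma$, and with $E>0$ and $S+E+I<1$ on $W$. Suppose $I'>0$ on $[0,t_c)$ and $I$ peaks at an interior time $t_c$. Fix also a neighbourhood of this epidemic. There are $c,\delta_0>0$ with the following property.*

*Let $\delta\le\delta_0$. Make any finite number of tests at fixed times in $[0,t_c]$, and $n\ge1$ tests at fixed times in $(t_c,t_c+\delta]$. For every estimator $\hat R$, there are a link and an epidemic in the neighbourhood, peaking at $t_c$, under which*

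$$\mathbb E\sup_{t\le t_c}|\hat R(t)-R(t)|\ \ge\ c\,\min\{1,\ n^{-1/2}\delta^{-9}\}.$$

For a fixed small error, the resulting lower bound on $n$ grows by a factor $2^{18}$ each time $\delta$ is halved. We do not claim that the exponent $9$ is sharp. Appendix C proves both theorems of this section.

## 5. Discussion

**Identification versus timeliness.** Under SEIR dynamics, a distortion that depends only on prevalence can be undone in retrospect. It cannot be undone while the curve is still rising, and Theorem 4.2 shows that the first observations after the peak help little. These results therefore support Dempsey's call for random sampling when decisions cannot wait.

**Reliance on the model.** The link must not drift with calendar time inside the window. If $M$ may vary freely with time, any epidemic fits any positivity curve. A peak caused by a change in $\beta$ within the window is also outside our results.

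**Further questions.** The proof uses the second-order equation (2.2). We do not know whether Theorem 3.2 holds with several latent or infectious stages. We have also not optimized the weights in the estimator.

## Appendix A. Notation glossary

| Symbol | Meaning |
|---|---|
| $v$, $t_j(v)$ | a level of $u$, and a local inverse of $u$ |
| $t_*$, $\zeta$, $L$ | a singular time, $t-t_*$, and $\log\zeta$ |
| $\partial$ | $d/dL$, acting on polynomials in $L$ |
| prime | derivative in time |
| dot | derivative in a parameter direction |
| $K$, $c$ | positive constants that may change from line to line |

For $k\ne0$, the operator $\partial+k$ is invertible on polynomials. It preserves degrees and multiplies leading coefficients by $k$.

## Appendix B. Technical details

### B.1 The main proposition

Differentiating (2.2) shows that $u'=u''=0$ implies $u'''=-Be^{-x}u^2$. Hence a positive $u$ is nonconstant, and its local extrema are nondegenerate.

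**Proposition B.1.** *Let $x_\theta$ be a real solution of (2.2) on $W$, with $A,B>0$. Let $t_1(v),t_2(v)$ be local inverses of $u$ on an interval of positive levels, with $u'(t_1)>0>u'(t_2)$.*

*(a) Let $x_{\tilde\theta}$ be another real solution on $W$, with $\tilde A,\tilde B>0$ and $\tilde u$ nonconstant. If $\tilde u(t_1(v))=\tilde u(t_2(v))$ on the interval, then $\tilde\theta=\theta$.*

*(b) If the derivative of $u_\theta$ in a direction $\dot\theta$ satisfies $\dot u(t_1(v))=\dot u(t_2(v))$ on the interval, then $\dot\theta=0$.*

The proof takes three lemmas.

### B.2 Raising the level to infinity

**Lemma B.2.** *A real local inverse $t(v)$ of $u$ near $v_0>0$ continues analytically along $[v_0,\infty)$, with finitely many small semicircular detours in the upper half-plane. The solution $x$ continues along its image. As $v\to\infty$, $t(v)$ has a finite limit and $dt/d(1/v)\to2$.*

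*Proof.* As functions of $v$,

$$\frac{dt}{dv}=\frac1p,\qquad \frac{dx}{dv}=\frac vp,\qquad p=-Av-B(x+e^{-x}-C).$$

The equation $dv/dx=p/v$ is regular at every point with $v>0$, and has no constant solutions. By Weierstrass preparation, a branch $x(v)$ with a finite limit point at a positive level is a convergent Puiseux series there. So is $t=\int dx/v$. We pass such branch points by small detours and consider the resulting continuous function $x(v)$ for real $v$. It can be continued as long as it stays bounded on bounded intervals.

Differentiation verifies the identity

$$Be^{-x}=\frac{v^2}2+Avx+\frac B2x^2-BCx-A\int_{v_0}^vx\,dv+\text{const}. \tag{B.1}$$

Write $x=\xi+i\eta$. Let $\ell(v)$ and $m(v)$ be the maxima of $|\xi|$ and $|\eta|$ on $[v_0,v]$. If $\xi>|C|+1$, then $\operatorname{Re}p<0$, so $\xi$ decreases. Thus $\xi$ is bounded above. Now (B.1) gives $e^{\ell}\le K(v^2+\ell^2+m^2)$, and so

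$$\ell\le K\log(2+v+m). \tag{B.2}$$

Where $\eta$ is a nonzero multiple of $\pi$, we have $\operatorname{Im}p=-B\eta$ and $d\eta/dv=Bv\eta/|p|^2$. Hence $|\eta|$ crosses positive multiples of $\pi$ only upwards. Let $v_k$ be the level, if there is one, at which $|\eta|=k\pi$. After $v_1$ the sign of $\eta$ is fixed, and by conjugation we may take it to be positive.

For even $k$, the real part of (B.1) at $v_k$ gives

$$Be^{-\xi}+\tfrac12B(k\pi)^2\le K(v_k^2+\ell^2).$$

With (B.2), this implies $k\le Kv_k$, first for even $k$ and then for all $k$. Thus $m\le Kv$ and $\ell\le K\log(2+v)$, and the continuation exists on all of $[v_0,\infty)$.

Since $e^{-x}$ is real at $v_k$, the imaginary part of (B.1) gives

$$A\Big(k\pi v_k-\int_{v_0}^{v_k}\eta\,dv\Big)\le Kk\log(2+v_k).$$

On $[v_{j-1},v_j]$ we have $\eta\le j\pi$. The bracket is therefore at least $\pi\sum_{j=0}^{k-1}v_j\ge ck^2$. It follows that $k\le K\log(2+v_k)$, and hence $x=O(\log v)$.

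Substituting in (B.1) gives $Be^{-x}=v^2/2+O(v\log v)$, so $p=-v^2/2+O(v\log v)$. There are no branch points for large $v$, and $dt/d(1/v)=-v^2/p\to2$. ∎

### B.3 Singularities

An *arc* will mean a path that is $C^1$, with nonzero tangent, near and at its endpoint $t_*$.

**Lemma B.3.** *Let a solution of (2.2), with $A,B>0$, be analytic along an arc except perhaps at $t_*$. Either it extends analytically to $t_*$, or*

$$x=2L+x_*+\sum_{n=1}^4\zeta^nw_n(L)+O(|\zeta|^{9/2}),\qquad e^{x_*}=B/2, \tag{B.3}$$

*with polynomials $w_n$. We call the second case a pole.*

*At a pole, $x$ belongs to a family of solutions defined on a sector around the arc. The family is holomorphic in $A,B,C,t_*$ and one further constant $Z_*$, with $x_*$ following a branch of $\log(B/2)$. The expansion is locally uniform in these parameters. Moreover, $w_2-Z_*/6$ depends only on $A,B,C,x_*$.*

*Proof.* Put $b=B(C-1)-2A^2$ and

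$$\phi=e^{x/2},\qquad Q=u'+\tfrac12u^2-Au,\qquad Z=Q+\tfrac12Bx^2-bx .$$

Direct calculation from (2.2) gives

$$\phi''=A\phi'+\tfrac12Q\phi,\qquad Z'=-2AQ, \tag{B.4}$$

$$(\phi'-A\phi)^2=\tfrac12B+\phi^2\{A^2+\tfrac12(Q+Bx-BC)\}. \tag{B.5}$$

*Step 1: $\mu=\max(|\operatorname{Im}x|,\operatorname{Re}x,|Z|^{1/2})$ is bounded on the arc.* Suppose not. For large $N$ there is a subarc $J$ on which $\mu\le2N$, with $\mu=N$ at its start and $\mu=2N$ at its end. As $N\to\infty$, these subarcs approach $t_*$, so their lengths $|J|$ tend to zero. On $J$,

$$|x|\le K(N+\log^+|\phi|^{-1}),\qquad |Q|\le K\{N^2+(\log^+|\phi|^{-1})^2\}.$$

Fix a small $\varepsilon>0$, and consider a component of $J\cap\{|\phi|<2\varepsilon/N\}$. For large $N$, (B.5) shows that $\phi'$ is within $O(\varepsilon)$ of one of $\pm\sqrt{B/2}$ on this component. Thus $\phi$ moves at speed comparable to $1$, in a nearly fixed direction. Consequently:

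- the component has length $O(1/N)$;
- $\operatorname{Im}x=2\arg\phi$ changes by at most $4\pi$ on it, and $\operatorname{Re}x<0$;
- the integral of $|Q|$ over it is $O(N)$.

Call the component *deep* if it meets $\{|\phi|\le\varepsilon/N\}$. All but at most two deep components have length at least $c/N$, so there are at most $2+KN|J|$ of them. Outside them, $|Q|\le KN^2$, and (B.5) gives $|u|=2|\phi'/\phi|\le KN$.

Over $J$, therefore, $\operatorname{Im}x$ and $(\operatorname{Re}x)^+$ change by at most $K(1+N|J|)$, and $Z$ changes by at most $KN(1+N|J|)$. For $\mu$ to rise from $N$ to $2N$, we need $N\le K(1+N|J|)$. This contradicts $|J|\to0$.

*Step 2: limits.* Since $\mu$ is bounded, (B.5) shows that $\phi'$ is bounded. So $\phi$ has a limit at $t_*$. If the limit is nonzero, $x$ and $u$ are bounded, and the solution extends analytically.

Otherwise (B.5) gives $\phi'\to\phi_*$, where $\phi_*^2=B/2$. Then $\phi\sim\phi_*\zeta$, so $x-2L$ tends to a logarithm $x_*$ of $B/2$. Also $Q=O(|L|^2)$, so $Z$ has a limit $Z_*$.

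*Step 3: the expansion.* In the second case, $(\phi',Z)$ solves

$$\phi'=\phi_*+\int_0^\zeta(A\phi'+\tfrac12Q\phi),\qquad Z=Z_*-2A\int_0^\zeta Q,$$

where

$$\phi=\int_0^\zeta\phi',\qquad x=2L+x_*+2\log\frac{\phi}{\phi_*\zeta},\qquad Q=Z-\tfrac12Bx^2+bx .$$

On $|\zeta|\le r$, this system is a contraction in the supremum norm near $(\phi_*,Z_*)$, with constant $O(r\log^2r)$. This holds both on the arc and on a sector, locally uniformly in complex parameters. So there is a unique sector solution, it is holomorphic in the parameters, and it agrees with $x$ on the arc.

Every such sector solution solves (2.2). Indeed, (B.4) says that $\phi^2(u'+Au+Bx-BC)$ is constant, and its limit is $-2\phi_*^2=-B$.

Integration sends $\zeta^nL^k$ to $\zeta^{n+1}$ times a polynomial in $L$. Finitely many Picard iterations therefore give (B.3). The constant $Z_*$ first enters $\phi$ through the term $\phi_*Z_*\zeta^3/12$, so it enters $w_2$ as $Z_*/6$. ∎

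By Cauchy's estimates, (B.3) may be differentiated in $\zeta$ and in the parameters. Writing $w=x-2L-x_*$, equation (2.2) becomes

$$w_{LL}-w_L-2w=-2(e^{-w}-1+w)-A\zeta(2+w_L)-B\zeta^2(2L+x_*-C+w).$$

Comparing powers of $\zeta$ gives $w_1=A$ and

$$\begin{aligned}
\partial(\partial+3)w_2&=-2A^2-B(2L+x_*-C),\\
(\partial+1)(\partial+4)w_3&=-A(\partial+4)w_2+A^3/3-AB,\\
(\partial+2)(\partial+5)w_4&=-A(\partial+5)w_3-w_2^2+(A^2-B)w_2-A^4/12 .
\end{aligned}\tag{B.6}$$

In particular, $w_2$ has leading term $-BL^2/3$. Given $A$ and $B$, it determines $x_*-C$.

### B.4 Matching two poles

**Lemma B.4.** *Let $x_1,x_2$ solve (2.2) with the same real $A,B,C$, where $A,B>0$. Suppose $t_1,t_2$ approach poles of $x_1,x_2$ along arcs, with $u_1(t_1)=u_2(t_2)$ and $t_2-t_1$ not eventually constant. Write $\zeta=t_1-t_{*1}$. Then*

$$t_2-t_{*2}=\zeta\{1+\zeta^2f_2(L)+\zeta^3f_3(L)+\zeta^4f_4(L)+O(|\zeta|^{9/2})\}, \tag{B.7}$$

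*where the $f_n$ are polynomials, $f_2\ne0$ and $\deg f_4\ge2$. These polynomials determine $A,B,C$ and the constants $x_*,Z_*$ of the first pole.*

*Proof.* By (B.3),

$$u=\frac2\zeta+A+\sum_{n=2}^4\zeta^{n-1}(\partial+n)w_n+O(|\zeta|^{7/2}).$$

Hence $(t_2-t_{*2})/\zeta\to1$. Choose the two logarithms so that their difference tends to zero.

Let $P$ and $P+D$ be the polynomials $w_2$ at the first and second poles. Then $\deg D\le1$. If $D=0$, the poles have the same $x_*$ and $Z_*$, so the two solutions are translates and $t_2-t_1$ is eventually constant. Thus $D\ne0$.

Let $\Delta$ denote the value at the second pole minus that at the first. Solving $u_2(t_2)=u_1(t_1)$ order by order gives (B.7), with

$$2f_2=(\partial+2)D,\qquad 2f_3=(\partial+3)\Delta w_3,$$

$$2f_4=(\partial+4)\Delta w_4+f_2\cdot(\partial+1)(\partial+2)(P+D)+2f_2^2 .$$

Put $\mathcal H=(\partial+4)(\partial+2)^{-1}(\partial+5)^{-1}$. By (B.6),

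$$2f_3=-A(\partial+3)(\partial+1)^{-1}D,\qquad 2f_4=\mathcal TP-B\,\mathcal HD+\mathcal N. \tag{B.8}$$

Here $\mathcal N$ depends only on $A$ and $D$, and has degree at most $2\deg D$. The linear map $\mathcal T$ is

$$\mathcal TP=-2\mathcal H(PD)+\tfrac12\{(\partial+2)D\}\{(\partial+1)(\partial+2)P\}.$$

Let $d$ be the leading coefficient of $D$. The map $\mathcal T$ raises degrees by $\deg D$, and multiplies leading coefficients by $(-\frac45+2)d=\frac65d$. It is therefore injective. Since $2\deg D<\deg D+2$, the leading term of $f_4$ is

$$-\tfrac15Bd\,L^{\deg D+2}. \tag{B.9}$$

Now $f_2$ determines $D$, and then $f_3$ determines $A$. Next (B.9) determines $B$, and (B.8) determines $P$. From $P$ we obtain $x_*-C$. Because $C$ is real and $\operatorname{Re}x_*=\log(B/2)$, this determines both $C$ and $x_*$. The constant term of $P$ then gives $Z_*$. ∎

Asymptotic expansions in the terms $\zeta^\alpha L^k$ are unique, and $f_4$ is nonconstant. So *the right side of (B.7) is not a convergent Puiseux series in $\zeta$.*

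### B.5 Proof of Proposition B.1

By Lemma B.2, continue $t_1(v)$ and $t_2(v)$ along a common path from $v_0$ to $\infty$ that avoids the branch points of both. They trace arcs on which $u\to\infty$, so by Lemma B.3 both end at poles. The difference $t_2-t_1$ is nonconstant at the start, because $u'(t_1)$ and $u'(t_2)$ have opposite signs. By analyticity, it is not constant on any later piece of the path. Thus Lemma B.4 applies to $x$.

*Part (a).* Continue $\tilde x$ along both arcs for as long as both continuations exist. The identity $\tilde u(t_1)=\tilde u(t_2)$ persists. At the last level reached, Lemma B.3 says that each continuation is regular or has a pole. Since $\tilde u$ is unbounded at a pole, either both are regular or both have poles.

Suppose the last level is finite. By maximality, both have poles there. But $t_2$ is an analytic function of $t_1$ near that level, which contradicts Lemma B.4 applied to $\tilde x$. So the continuations reach $v=\infty$.

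Suppose both are regular there. Then $\tilde u(t_1)=\tilde u(t_2)$ is an equation between two nonconstant analytic functions. It makes $t_2-t_{*2}$ a convergent Puiseux series in $t_1-t_{*1}$, which contradicts Lemma B.4 applied to $x$.

Hence $\tilde x$ has poles at the same two endpoints as $x$, with the same expansion (B.7). By Lemma B.4, the two solutions have the same $A,B,C,x_*,Z_*$. By Lemma B.3, they agree near $t_{*1}$. Continuing back to $W$ gives $\tilde\theta=\theta$.

*Part (b).* The derivative $\dot x$ solves the linearization of (2.2), so it continues along both arcs. The identity $\dot u(t_1)=\dot u(t_2)$ persists.

Near either pole, the derivatives of the family in Lemma B.3 with respect to $t_*$ and $Z_*$ are asymptotic to $-2/\zeta$ and $\zeta^2/6$. They therefore span the solutions of the homogeneous linearized equation. So near pole $j$, the function $\dot x$ is the derivative of the family in some direction $(\dot A,\dot B,\dot C,\dot t_{*j},\dot Z_{*j})$.

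Move the two families in these directions, and define $t_2$ as a function of $t_1$ by $u_2(t_2)=u_1(t_1)$. Expansion (B.7) and formulas (B.8) hold holomorphically and uniformly in the parameters. The hypothesis says that the derivative of $t_2$ at fixed $t_1$ vanishes. Hence

$$0=\dot t_{*2}-\dot t_{*1}\{1+\zeta^2(\partial+3)f_2+O(|\zeta|^{5/2})\}+\zeta^3\dot f_2+\zeta^4\dot f_3+\zeta^5\dot f_4+O(|\zeta|^{11/2}).$$

The terms of order $1$ and $\zeta^2$ give $\dot t_{*1}=\dot t_{*2}=0$, because $f_2\ne0$. Then $\dot f_2=\dot f_3=\dot f_4=0$.

The last paragraph of the proof of Lemma B.4 now gives, in order, $\dot D=0$, $\dot A=0$, $\dot B=0$ and $\dot P=0$. As $\dot x_*=\dot B/B=0$, it follows that $\dot C=0$ and $\dot Z_{*1}=0$. So $\dot x$ vanishes near the first pole, and hence on $W$. Thus $\dot\theta=0$. ∎

### B.6 Proofs for Section 3

*Proposition 3.1.* The quantity $\beta I/\gamma+R-\log R$ is constant; this is the classical first integral (Kermack and McKendrick, 1927). Equal prevalence therefore gives

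$$z:=R(t_1)-R(t_2)=\log\{R(t_1)/R(t_2)\}>0,$$

which yields both formulas for $R$. Since $I'/I=\gamma(R-1)$,

$$\kappa=\frac{R(t_1)-1}{1-R(t_2)}=\frac{ze^z-e^z+1}{e^z-1-z}=\frac{\sum_{k\ge2}(k-1)z^k/k!}{\sum_{k\ge2}z^k/k!}.$$

The last ratio is the mean of $k-1$ under a Poisson law conditioned on $k\ge2$. It is strictly increasing in $z$. ∎

*Theorem 3.2.* A turning point of $y$ is a nondegenerate extremum of $u$. It supplies local inverses $t_1,t_2$ with $y(t_1)=y(t_2)$. Since $\tilde g$ is injective, $\tilde u(t_1)=\tilde u(t_2)$. Proposition B.1(a) gives $\tilde\theta=\theta$, which is the first assertion of (a).

For the converse, set $\tilde g(z)=g(\tilde\beta z/\beta)$ on the range of $\tilde I$. This extends to a link, because the ranges of $\tilde I$ and $y$ lie in compact subsets of $(0,1)$.

In (b), $I$ is analytic and has no interior extremum, so it is strictly monotone. Take $\tilde\sigma=\tilde\gamma=\varepsilon$, $\tilde\beta=2r\varepsilon$ and $\tilde S(t_0)=1/2$. Let $(\tilde E,\tilde I)(t_0)$ be $(0.2,0.1)$ if $I$ increases, and $(0.1,0.2)$ if it decreases. For small $\varepsilon$, this is an epidemic on $W$, and $\tilde I$ is strictly monotone in the same direction as $I$. It has $\tilde R(t_0)=r$, and $\tilde g=y\circ\tilde I^{-1}$ extends to a link. ∎

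*Corollary 3.3.* The function $u=\beta I$ is identified, so case (i) determines $\beta$. In case (ii),

$$y=FP+\frac{a_1u}{1+a_2u},\qquad a_1=\frac{(1-FP-FN)M}{\beta},\qquad a_2=\frac{M-1}{\beta}.$$

This nonconstant fractional linear function is known on an interval, so $FP$, $a_1$ and $a_2$ are identified. Then $1/\beta=a_1/(1-FP-FN)-a_2$ and $M=1+\beta a_2$. ∎

## Appendix C. Asymptotic derivations

### C.1 Proof of Theorem 4.1

By the implicit function theorem, $t^\pm_\theta(\omega)$ are smooth and $\partial_\omega t^-<0<\partial_\omega t^+$. Since $\chi$ has compact support, $\mathcal K$ is smooth.

*Uniqueness of the zero.* Suppose $\Psi(\theta,\cdot)=0$. Uniqueness of Laplace transforms gives $y(t^-_\theta)=y(t^+_\theta)$ for almost every $\omega$ with $\chi(\omega)>0$. Since $g$ is injective and $u_{\theta_0}$ is continuous, $u_{\theta_0}(t^-_\theta)=u_{\theta_0}(t^+_\theta)$ on an interval. Proposition B.1(a) gives $\theta=\theta_0$.

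*Nonsingularity.* Let $\omega_\theta(t)$ be the width at which $t=t^\pm_\theta(\omega)$. On both sides of the peak,

$$\int_0^t\mathcal K(\theta,\lambda,s)\,ds=\int_{\omega_\theta(t)}^{\omega_0}\chi(\omega)e^{\lambda\omega}\,d\omega ,$$

and the left side vanishes outside the matched region. The curve $y$ has bounded variation. Integrate by parts, and differentiate at $\theta_0$ in a direction $\dot\theta$. Since $\dot t^+=\dot t^-$, this gives

$$\dot\theta^\top G(\lambda)=\int\chi(\omega)e^{\lambda\omega}\,\dot t^-(\omega)\Big(\frac1{\partial_\omega t^+}-\frac1{\partial_\omega t^-}\Big)\nu(d\omega).$$

Here $\nu$ is the Stieltjes measure of the strictly increasing function $\omega\mapsto-y(t^-_{\theta_0}(\omega))$. It has full support, and the bracket is positive.

Thus $\dot\theta^\top G\equiv0$ forces $\dot t^-=0$ wherever $\chi>0$. Differentiating $u_\theta(t^-_\theta)=u_\theta(t^+_\theta)$ then gives $\dot u(t^-)=\dot u(t^+)$. By Proposition B.1(b), $\dot\theta=0$. Hence $\Gamma$ is nonsingular.

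*Limit law.* Let $\hat y=Y_j$ on $(\tau_{j-1},\tau_j]$. The spacings are $O(1/n)$ and $y$ has bounded variation, so $\int|\mathbb E\hat y-y|=O(1/n)$. Kolmogorov's maximal inequality gives

$$\sup_t\Big|\int_0^t(\hat y-y)\Big|=O_p(n^{-1/2}).$$

After integration by parts, $\Psi_n-\Psi$ and its first two $\theta$-derivatives are uniformly $O_p(n^{-1/2})$. Compactness and uniqueness of the zero give consistency. Expanding the first-order condition then yields

$$\hat\theta-\theta_0=-\Gamma^{-1}\sum_{j=1}^n\{Y_j-y(\tau_j)\}\int_{\tau_{j-1}}^{\tau_j}k(t)\,dt+o_p(n^{-1/2}).$$

The summands are independent and uniformly $O(1/n)$. The covariance of the sum, multiplied by $n$, converges to $\Omega$. The Lindeberg theorem completes the proof. ∎

### C.2 Proof of Theorem 4.2

Hold $\beta$ fixed. Nearby solutions that peak at $t_c$ form a four-dimensional family, with coordinates $\vartheta=(A,B,x(t_c),u(t_c))$. The strict inequalities in the hypothesis, together with $\sigma\neq\gamma$, ensure that all of them are epidemics with $I'>0$ on $[0,t_c)$.

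Let $\bar t$ be the midpoint of the matched pair of width $\omega$. It solves

$$\{u(\bar t+\omega/2)-u(\bar t-\omega/2)\}/\omega=0 .$$

Since $u''(t_c)\ne0$, the midpoint is jointly analytic in $(\vartheta,\omega)$ and even in $\omega$:

$$\bar t=t_c+c_1(\vartheta)\omega^2+c_2(\vartheta)\omega^4+c_3(\vartheta)\omega^6+O(\omega^8).$$

The Borsuk–Ulam theorem says that a continuous map from a sphere in $\mathbb R^4$ to $\mathbb R^3$ identifies two antipodal points. Apply it to $(c_1,c_2,c_3)$ on the sphere of small radius $\varepsilon$ about the given $\vartheta$. This gives antipodal parameters $\vartheta_\pm$ whose midpoint functions differ by $O(\varepsilon\omega^8)$.

For $t\in[t_c,t_c+\delta]$, let $\rho_\pm(t)\le t_c$ be the rising time matched to $t$ in each epidemic. Since $\partial_\omega(\bar t+\omega/2)$ is close to $1/2$,

$$|\rho_+(t)-\rho_-(t)|\le K\varepsilon\delta^8 .$$

Give the first epidemic the identity link. Choose the second link so that the two positivity curves agree on $[0,t_c]$; this is possible because both prevalences increase there. After the peak, the curves are $I_+(\rho_+(t))$ and $I_+(\rho_-(t))$. Within $O(\delta)$ of the peak, $|I_+'|\le K\delta$, so the curves differ by at most $K\varepsilon\delta^9$. Both stay away from $0$ and $1$. The Kullback–Leibler divergence between the two experiments is therefore at most $Kn\varepsilon^2\delta^{18}$.

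The derivative of $\vartheta\mapsto R|_{[0,t_c]}$ is injective. Indeed, $\dot R=0$ on this interval gives $\dot u\equiv0$ by analyticity, and Proposition B.1(b) applies. Hence, for small $\varepsilon$,

$$\sup_{t\le t_c}|R_+(t)-R_-(t)|\ge c\varepsilon .$$

Take $\varepsilon$ to be a small constant times $\min\{1,n^{-1/2}\delta^{-9}\}$, so that the divergence is at most $1$. By Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), every estimator has expected error at least a constant times $\varepsilon$ under one of the two models. ∎
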